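# Learning Base Weights from Low-Rank Adaptations: Few-Shot, Stable, and Polynomial-Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ linear tasks that share an unstructured weight matrix $W\in\mathbb R^{m\times d}$ and differ by unknown adapters of rank at most $r$. This is the linear model of LoRA meta-learning, and of recovering pre-trained weights from fine-tuned ones. Earlier guarantees concern the population loss and provide no efficient recovery algorithm. We give a polynomial-time estimator that needs only $n\ge r+1$ Gaussian samples per task. If the subspaces of the adapters are sufficiently spread, it converges geometrically from every starting point once $T(n-r)\ge Cd$, whatever the singular values of the adapters. No estimator succeeds when $T(n-r)<d$. With noise, the squared error attains the minimax rate $\sigma^2md/(T(n-r))$ over a wide range of $T$. For noiseless data with arbitrary inputs, a second algorithm recovers $W$ exactly under a sharp condition on dimensions of subspaces.

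## I. Introduction

Low-rank adaptation (LoRA) [1] specializes one base model to many tasks by adding a low-rank matrix to each weight matrix. Usually the base is known and the adapter is learned.

Two applications reverse these roles. In meta-learning, one has data from many tasks and wants a base from which each task is a low-rank step away [2]. In model security, one has several fine-tuned models and asks whether they reveal an unpublished base [3]. For a linear layer, both lead to the model
$$Y_t=(W+R_t)X_t+Z_t,\qquad \operatorname{rank}R_t\le r,\qquad t=1,\dots,T. \tag{1}$$
The columns of $X_t\in\mathbb R^{d\times n}$ and $Y_t\in\mathbb R^{m\times n}$ are the $n$ inputs and outputs of task $t$, and $Z_t$ is noise. Observing the fine-tuned weights is the case $X_t=I$, $Z_t=0$.

We are mainly interested in $n\ll d$, where no task determines its own weights. An adapter can fit any $r$ samples, so a task has only $s=n-r$ samples to spare. Each row of $W$ has $d$ unknowns, so the best one can hope for is $T\approx d/s$. The spare samples are unknown linear combinations of the observed ones, and finding them is a nonconvex problem. We ask whether an efficient algorithm can reach this limit, and show that it can.

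### A. Related Work

The closest work is that of Block et al. [2], who analyze the population loss of (1) with random symmetric adapters. They prove that global minimizers recover $W$ when $T\ge3$, and that second-order stationary points are global minimizers when $T=2$. This leaves open both recovery from few samples and efficient recovery. Horwitz et al. [3] recover base weights from complete fine-tuned models by alternating minimization, with empirical evidence only. He et al. [4] start from a preliminary estimate of each task's weights and recover a row space common to the adapters. Magakyan et al. [5] study joint estimation of similar adapters. To our knowledge, no earlier efficient algorithm provably recovers $W$ in (1) with $n<d$.

Asiaee et al. [6] treat regressions with a common and an individual parameter under convex constraints, and require incoherence from only a fraction of the groups. Our condition on row spaces has the same feature, and takes the form of the misalignment condition of [7]. The incoherence condition of [6] itself fails in (1), because $W$ is unconstrained.

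Alternating between sample selection and least squares is standard in robust regression [8]. Chen et al. [9] choose scalar sample weights by a semidefinite program with a spectral constraint. We use a constraint of this kind with matrix weights, since here every individual sample is corrupted. Our second algorithm combines two known ideas: linear dependencies expose inliers [10], and tensoring with generic matrices turns dimension inequalities into rank statements [11], [12].

### B. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. Put
$$s=n-r,\qquad N=Tn,\qquad \ell=\log N .$$
Except in Proposition 7 and Section V, we assume $1\le r<n\le\min(m,d)$ and $3\le N\le e^d$.

Let $U_t\in\mathbb R^{m\times r}$ and $V_t\in\mathbb R^{d\times r}$ have orthonormal columns whose spans contain the column space and the row space of $R_t$. Put $P_t=U_tU_t^\top$ and $Q_t=V_tV_t^\top$. A symbol without its index denotes the whole tuple, for example $BX=(BX_t)_t$ and $PZ=(P_tZ_t)_t$. For a tuple $\Omega$ of positive semidefinite $n\times n$ matrices, define
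$$\langle F,F'\rangle_\Omega=\sum_t\operatorname{tr}(F_t\Omega_tF_t'^\top),\qquad \|F\|_\Omega^2=\langle F,F\rangle_\Omega,\qquad S(\Omega)=\sum_tX_t\Omega_tX_t^\top .$$
We use Gaussian concentration, Bernstein's inequality, nets of the sphere, and singular value bounds for Gaussian matrices as in [13].

### C. Our Contributions

- **Sample complexity.** Under a geometric condition on the adapters, $T=O(d/s)$ tasks suffice in polynomial time (Theorems 2 and 5). For random adapters of rank up to order $\min(d,\,m/\log^3N)$, it is enough to have $r+1$ samples per task and $O(d)$ tasks.
- **Error bound.** For random adapters, the squared error is $O(\sigma^2md/(Ts))$ whenever $Cd\le Ts\le md/(n\log^3N)$ (Corollary 6).
- **Optimality.** The requirements $n>r$ and $Ts\ge d$ are necessary, and this error rate cannot be improved (Proposition 7).
- **Arbitrary inputs.** Without noise, $W$ can be computed exactly under a condition that involves no distributions, angles or magnitudes. Its threshold is sharp (Theorem 8 and Corollary 9).

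Section II defines the estimator and proves a deterministic bound. Section III verifies its hypotheses, and Section IV derives the statistical error and the lower bounds. Section V presents the exact algorithm.

## II. The Reweighted Estimator

If $R_tX_tv=0$, then $(X_tv,Y_tv)$ is a sample from the base model. We search for such combinations by giving each task a weight matrix. For parameters $0<\gamma\le\Gamma$, let
$$\mathcal K=\big\{\Omega:\ 0\preceq\Omega_t\preceq I,\ \ \operatorname{tr}\Omega_t=s\ \text{ for all }t,\ \ \gamma I\preceq S(\Omega)\preceq\Gamma I\big\}.$$
The last constraint requires the selected combinations, pooled over all tasks, to cover every input direction.

**Algorithm 1.** Start from any $W^{(0)}$. For $k=0,1,\dots$:

1. Choose $\Omega\in\mathcal K$ minimizing $\|Y-W^{(k)}X\|_\Omega^2$. This is a semidefinite program.
2. Set $W^{(k+1)}=\big(\sum_tY_t\Omega_tX_t^\top\big)S(\Omega)^{-1}$, the minimizer of $B\mapsto\|Y-BX\|_\Omega^2$.

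Call $\Pi\in\mathcal K$ *clean* if $R_tX_t\Pi_t=0$ for all $t$. Define the *leakage*
$$\kappa=\sup_{\Omega\in\mathcal K}\ \sup_{\|B\|_F=1}\|PBX\|_\Omega^2 .$$
It measures how much of an error $B$ can fall inside the column spaces of the adapters. Given a clean $\Pi$, the noise enters through
$$\zeta=\sup_{\Omega\in\mathcal K}\Big\|\sum_tZ_t\Omega_tX_t^\top\Big\|_F,\qquad 
\nu^2=\sup_{\Omega\in\mathcal K}\max\big\{\|PZ\|_\Omega^2,\ \|Z\|_\Pi^2-\|Z\|_\Omega^2\big\}.$$

**Theorem 1.** *Suppose that $\mathcal K$ contains a clean $\Pi$ and that $\kappa\Gamma\le\gamma^2/128$. Put $b=(\zeta+\sqrt\kappa\,\nu)/\gamma$. Then, for every $W^{(0)}$ and every $k$,*
$$\|W^{(k)}-W\|_F^2\le5^{-k}\|W^{(0)}-W\|_F^2+65\,b^2 .$$

*Proof.* Consider one iteration, with weights $\Omega$. Let $\Delta=W-W^{(k)}$ and $\Delta'=W-W^{(k+1)}$, with Frobenius norms $e$ and $e'$. Let $F=RX+\Delta'X$ and $f=\|F\|_\Omega$. The new residual is $F+Z$. Since $(I-P_t)R_t=0$,
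$$F=PF+\Delta'X-P\Delta'X. \tag{2}$$

We first bound $e'$ in terms of $f$. The normal equations of step 2 give $\langle F+Z,\Delta'X\rangle_\Omega=0$. By (2),
$$\langle F,\Delta'X\rangle_\Omega=\|\Delta'X\|_\Omega^2-\|P\Delta'X\|_\Omega^2+\langle F,P\Delta'X\rangle_\Omega\ge(\gamma-\kappa)e'^2-\sqrt\kappa fe' .$$
Also $|\langle Z,\Delta'X\rangle_\Omega|\le\zeta e'$, and $\kappa\le\gamma/128$ because $\gamma\le\Gamma$. Hence $\gamma e'/2\le\sqrt\kappa f+\zeta$, so
$$e'^2\le8(\kappa f^2+\zeta^2)/\gamma^2. \tag{3}$$

We next bound $f$ in terms of $e$. By optimality in step 2 and then in step 1,
$$\|F+Z\|_\Omega^2\le\|Y-W^{(k)}X\|_\Omega^2\le\|Y-W^{(k)}X\|_\Pi^2=\|\Delta X+Z\|_\Pi^2 .$$
By (2), $|\langle F,Z\rangle_\Omega|\le\nu f+\zeta e'+\sqrt\kappa\,\nu e'=\nu f+\gamma be'$. Expanding both squares therefore gives
$$f^2\le\Gamma e^2+2\zeta e+\nu^2+2\nu f+2\gamma be' .$$
Using $2\nu f\le f^2/2+2\nu^2$ and $\zeta\le\gamma b$, we obtain $f^2\le2\Gamma e^2+4\gamma b(e+e')+6\nu^2$.

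Substituting into (3) yields
$$e'^2\le\frac{e^2}8+\frac{b(e+e')}4+48b^2\le\frac{3e^2}{16}+\frac{e'^2}{16}+48.5\,b^2 .$$
Thus $e'^2\le e^2/5+52b^2$, and induction on $k$ finishes the proof. ∎

**Remark 1.** The coverage constraint cannot be dropped. Suppose all $R_t$ and $Z_t$ vanish and $W-W^{(0)}$ has rank one. Each residual then has rank at most one. Without the constraint, step 1 finds weights with zero loss, and $W^{(0)}$ is already a least-squares solution.

## III. Coverage and Leakage Conditions

Theorem 1 needs a clean element of $\mathcal K$ and small leakage. We establish both under the following model.

**Definition 1.** The entries of the $X_t$ are independent $\mathcal N(0,1)$ variables, and the entries of the $Z_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The inputs, the noise and the adapters (with their bases $U_t,V_t$) are mutually independent.

### A. Geometric Condition for Recovery

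Some diversity among the adapters is necessary. If a vector $v$ lies in every row space, we can add $uv^\top$ to $W$ and subtract it from each $R_t$. This changes no data and increases no rank. The same holds if $u$ lies in every column space.

**Definition 2.** The adapters are *$(\theta,\mu)$-spread*, where $0<\theta\le1$, if
$$\frac1T\sum_tQ_t\preceq(1-\theta)I \tag{4}$$
and one of the following holds.

- **(D)** The adapters are deterministic, $\frac1T\sum_tP_t\preceq aI$, and $\mu=an\ell^3/s$.
- **(R)** The spans of the $U_t$ are independent and uniformly distributed, and $\mu=n\ell^3/m$.

In case (R), the rest of each adapter may depend arbitrarily on $U_1,\dots,U_T$. Condition (4) is then an event, and its failure probability is added to those stated below.

**Remark 2.** The definition places no restriction on singular values. Moreover, a small fraction of the tasks can supply (4). If the $Q_t$ of a fraction $\rho$ of the tasks average to at most $I/2$, then $\theta=\rho/2$ is valid, even if all other tasks have the same row space.

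**Example 1 (Gaussian adapters).** Let $R_t=B_tD_t^\top$ have standard Gaussian factors with $r$ columns, independent across tasks. The two factors may be independent, or equal as in [2]. Case (R) applies.

For a unit vector $u$, the variable $m\|P_tu\|^2$ is distributed as $\mathbb E[\sum_{i\le r}g_i^2\mid g/\|g\|]$, where $g\sim\mathcal N(0,I_m)$. Jensen's inequality gives $\mathbb E\exp(\frac m4\sum_t\|P_tu\|^2)\le2^{Tr/2}$. Hence $m\sum_t\|P_tu\|^2\le2Tr+4x$ with probability at least $1-e^{-x}$. A $1/4$-net of size $9^m$ now shows that
$$\frac1T\sum_tP_t\preceq\Big(\frac{4r}m+\frac{42}T\Big)I\quad\text{with probability at least }1-e^{-3m}. \tag{5}$$
The same bound holds for the $Q_t$, with $d$ in place of $m$. So (4) holds with $\theta=1/2$, with probability at least $1-e^{-3d}$, when $r\le d/16$ and $T\ge168$.

### B. Sample Complexity

From now on we set $\gamma=\theta Ts/4$ and $\Gamma=2Ts$. Algorithm 1 then needs only $r$ and $\theta$.

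**Theorem 2.** *Assume Definition 1 and let the adapters be $(\theta,\mu)$-spread. Suppose that*
$$Ts\ge Cd/\theta^2\qquad\text{and}\qquad\mu\le c\,\theta^2. \tag{6}$$
*With probability at least $1-C/N$, the set $\mathcal K$ contains a clean element and $\kappa\le C(d+\mu Ts)$. On this event the hypotheses of Theorem 1 hold.*

**Remark 3.** Large tasks reduce to small ones in case (D). If $n>2r$, cut each task into $\lfloor n/(2r)\rfloor$ tasks of $2r$ samples. This preserves $a$ and $\theta$, makes $n/s=2$, and leaves at least $N/4$ spare samples. The second condition in (6) becomes $a\ell^3\le c\theta^2$.

Table I compares the available guarantees.

| Result | Data per task | Tasks | Guarantee for recovering $W$ |
|---|---|---|---|
| Horwitz et al. [3] | all weights | not specified | empirical |
| Block et al. [2] | population loss | $T\ge3$ | global minimizers are correct |
| Theorem 5 | $n\ge r+1$ noisy samples | $O(d/s)$ | polynomial time |
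| Theorem 8, Example 2 | $n\ge r+1$ noiseless samples | $\lceil d/s\rceil+1$, if $Tr\le m$ | exact, polynomial time |

*Table I. Guarantees for model (1). At least $\lceil d/s\rceil$ tasks are necessary.*

### C. Proof of Theorem 2

#### 1) Coverage

Let $\Pi_t$ be the orthogonal projector onto the kernel of $V_t^\top X_t$. Almost surely it has rank $s$, and $R_tX_t\Pi_t=0$.

**Lemma 3.** *Suppose (4) holds and $\theta Ts\ge Cd$. With probability at least $1-4e^{-d}$,*
$$\tfrac12\theta Ts\,I\preceq S(\Pi)\preceq\tfrac32Ts\,I\qquad\text{and}\qquad\tfrac12NI\preceq\sum_tX_tX_t^\top\preceq\tfrac32NI .$$

*Proof.* Condition on the adapters. We have $X_t\Pi_t=(I-Q_t)X_t\Pi_t$, and $(I-Q_t)X_t$ is independent of $\Pi_t$. So $X_t\Pi_tX_t^\top$ is distributed as a sum of $s$ independent matrices $gg^\top$ with $g\sim\mathcal N(0,I-Q_t)$.

The mean $\Sigma=s\sum_t(I-Q_t)$ of $S(\Pi)$ lies between $\theta TsI$ and $TsI$. Fix a unit vector $y$ and let $v=\Sigma^{-1/2}y$. Then $v^\top S(\Pi)v$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one, and each is at most $1/(\theta Ts)$. By Bernstein's inequality, the sum is within $1/4$ of one with probability at least $1-2e^{-c\theta Ts}$.

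A $1/4$-net of size $9^d$ gives $\|\Sigma^{-1/2}S(\Pi)\Sigma^{-1/2}-I\|\le1/2$ with probability at least $1-2e^{-d}$. The second claim follows in the same way, with $Q_t=0$ and $n$ in place of $s$. ∎

#### 2) Leakage

The weights depend on the data, so we need a bound that is uniform over $\mathcal K$. We use the following consequence of Krahmer, Mendelson and Rauhut [14, Theorem 3.1] and Dudley's bound. Let $\mathcal A$ be a bounded set of matrices with covering numbers $\mathsf N(\varepsilon)$ in operator norm, and let $\xi$ be a standard Gaussian vector. For $x\ge1$, with probability at least $1-2e^{-x}$,
$$\sup_{A\in\mathcal A}\|A\xi\|\le C\Big(\sup_{\mathcal A}\|A\|_F+\int_0^\infty\!\sqrt{\log\mathsf N(\varepsilon)}\,d\varepsilon+\sqrt x\,\sup_{\mathcal A}\|A\|\Big). \tag{7}$$

**Lemma 4.** *Let $\Xi_1,\dots,\Xi_T$ be independent standard Gaussian matrices with $D$ rows and at most $n$ columns. Let $H_1,\dots,H_T$ be fixed matrices of equal size, with at most $n$ columns and $\|H_t\|\le h$. Let $\Lambda\ge h^2$. With probability at least $1-2/N$, the following holds for all $\Omega$ with $0\preceq\Omega_t\preceq I$ and $\sum_tH_t\Omega_tH_t^\top\preceq\Lambda I$, and all matrices $A_t$ and $B$:*
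$$\Big\|\sum_t\Xi_tA_t\Omega_t^{1/2}H_t^\top\Big\|_F^2\le C(Dh^2+\Lambda n\ell^3)\sum_t\|A_t\|_F^2, \tag{8}$$
$$\sum_t\big\|\Xi_t^\top BH_t\Omega_t^{1/2}\big\|_F^2\le C(Dh^2+\Lambda n\ell^3)\|B\|_F^2. \tag{9}$$

*Proof.* For each $\Omega$, the linear maps in (8) and (9) are adjoint. It therefore suffices to prove (8) when $\sum_t\|A_t\|_F^2\le1$.

Stack the blocks $A_t\Omega_t^{1/2}H_t^\top$ vertically into a matrix $M$, and let $\mathcal M$ be the set of all such matrices. With $\Xi=[\Xi_1,\dots,\Xi_T]$, we must bound $\sup_{\mathcal M}\|\Xi M\|_F$. The linear map $\Xi\mapsto\Xi M$ has operator norm $\|M\|\le h$ and Frobenius norm $\sqrt D\|M\|_F\le\sqrt D\,h$. To apply (7), we cover $\mathcal M$ in operator norm at each scale $\varepsilon\in(0,h]$.

Split $A_t=A_t'+A_t''$, where $A_t''$ collects the singular values that are at most $\varepsilon/(2\sqrt\Lambda)$. The corresponding part $M''$ of $M$ satisfies
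$$M''^\top M''=\sum_tH_t\Omega_t^{1/2}A_t''^\top A_t''\Omega_t^{1/2}H_t^\top\preceq\frac{\varepsilon^2}4I .$$

The total rank of the $A_t'$ is at most $j=\min(\lfloor4\Lambda/\varepsilon^2\rfloor,N)$. Hence $M-M''$ is a sum of $j$ terms, some possibly zero. Each term occupies one block $t$, where it equals $uv^\top H_t^\top$ with $\|u\|,\|v\|\le1$.

Round each $u$ and $v$ to a $\delta$-net of the unit ball, with $\delta=\varepsilon/(4hN)$. This changes the sum by at most $2\delta hj\le\varepsilon/2$. Each rounded term has at most $T(3/\delta)^{2n}$ possible values. Thus
$$\log\mathsf N(\varepsilon)\le Cn\min(\Lambda/\varepsilon^2,N)\log(12hN/\varepsilon).$$

The entropy integral over $(0,h/\sqrt N]$ is at most $Ch\sqrt{n\ell}$. Over $[h/\sqrt N,h]$ it is at most $C\sqrt{\Lambda n\ell^3}$, and beyond $h$ it vanishes. Now apply (7) with $x=\ell$ and use $h^2\le\Lambda$. ∎

#### 3) Completing the Proof

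Since $e^{-d}\le1/N$, Lemma 3 shows that $\Pi\in\mathcal K$ with probability at least $1-4/N$. Also, with probability at least $1-1/N$,
$$\max_t\|X_t\|\le\sqrt d+\sqrt n+2\sqrt\ell\le4\sqrt d. \tag{10}$$

In case (D), the bound $\Omega_t\preceq I$ gives $\|PBX\|_\Omega^2\le\sum_t\|X_t^\top B^\top U_t\|_F^2$. Apply (9) with $\Xi_t=X_t$, $H_t=U_t$, identity weights, $h=1$ and $\Lambda=aT\ge1$. This gives $\kappa\le C(d+aTn\ell^3)$.

In case (R), realize the span of $U_t$ as the column space of a standard Gaussian $m\times r$ matrix $G_t$, independent of $X$. By (6), $m\ge Cn\ell^3$. So with probability at least $1-1/N$, every $G_t$ has least singular value at least $\sqrt m/2$, and hence $P_t\preceq(4/m)G_tG_t^\top$. Condition on $X$ satisfying (10), which fixes $\mathcal K$. Apply (9) with $\Xi_t=G_t$, $H_t=X_t$, $h=4\sqrt d$ and $\Lambda=\Gamma\ge h^2$. This gives $\kappa\le C(d+Tsn\ell^3/m)$.

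In both cases $\kappa\le C(d+\mu Ts)$, with a constant independent of those in (6). By (6), this is at most $\theta^2Ts/4096=\gamma^2/(128\Gamma)$. ∎

## IV. General Error Bound

**Theorem 5.** *Under the assumptions of Theorem 2, with probability at least $1-C/N$, the iterates of Algorithm 1 satisfy, for every $W^{(0)}$ and every $k$,*
$$\|W^{(k)}-W\|_F^2\le5^{-k}\|W^{(0)}-W\|_F^2+\frac{C\sigma^2}{\theta^2}\Big(\frac{md}{Ts}+n\ell^3+\mu\sqrt{mn}\Big). \tag{11}$$

The same data are used in every iteration. When $\sigma=0$, the iterates converge to $W$, and the sample size does not depend on the target accuracy. In case (R) we have $\mu\sqrt{mn}\le n\ell^3$, which gives the following.

**Corollary 6.** *For the adapters of Example 1, suppose $r\le d/16$, $n\ell^3\le cm$ and $Ts\ge Cd$. With probability at least $1-C/N$, the last term of (11) can be replaced by $C\sigma^2(md/(Ts)+n\ell^3)$. This is $O(\sigma^2md/(Ts))$ when $Ts\le md/(n\ell^3)$.*

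**Remark 4.** Algorithm 1 runs in polynomial time. By Lemma 3, the known point $\Omega_t=(s/n)I$ satisfies all inequalities defining $\mathcal K$ with an inverse-polynomial margin. A feasible, $\varepsilon$-optimal solution of step 1 can therefore be found in time polynomial in the input size and $\log(1/\varepsilon)$. In the proof of Theorem 1, this only replaces $\nu^2$ by $\nu^2+\varepsilon$.

The next result shows that the loss of $r$ samples per task is unavoidable.

**Proposition 7.** *Assume Definition 1, let $n\ge1$ be arbitrary, and put $s=\max(n-r,0)$. Fix any $V_1,\dots,V_T$. Consider all $W$ and all adapters with these row spaces whose column spaces satisfy the inequality in (5). For every estimator $\widehat W$:*

1. *If $Ts<d$, then for every $\rho>0$ some instance has $\mathbb P(\|\widehat W-W\|_F\ge\rho)\ge1/2$, even when $\sigma=0$.*
2. *If $Ts\ge d$, then some instance has $\mathbb P\big(\|\widehat W-W\|_F^2\ge c\sigma^2md/(Ts)\big)\ge1/2$.*

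### A. Proof of Theorem 5

We bound $\zeta$ and $\nu$, assuming $\sigma>0$. Condition on $X$ satisfying (10). Apply (8) with $\Xi_t=Z_t/\sigma$, $H_t=X_t$, $\Lambda=\Gamma$ and $A_t=\Omega_t^{1/2}$. Since $\sum_t\|A_t\|_F^2=Ts$,
$$\zeta^2\le C\sigma^2Ts\,(md+Tsn\ell^3).$$

Let $\delta_t$ be the largest distance from a singular value of $Z_t$ to $\sigma\sqrt m$. Both $\mathbb E\delta_t^2$ and $\mathbb E\|P_tZ_t\|^2$ are at most $C\sigma^2n$. The functions $(\sum_t\delta_t^2)^{1/2}$ and $(\sum_t\|P_tZ_t\|^2)^{1/2}$ are $1$-Lipschitz in $Z$. So both are at most $C\sigma\sqrt N$ with probability at least $1-2e^{-N}$.

On this event, $\|PZ\|_\Omega^2\le s\sum_t\|P_tZ_t\|^2\le C\sigma^2Tsn$ for all $\Omega\in\mathcal K$. Since $\Pi_t$ and $\Omega_t$ have the same trace,
$$\|Z\|_\Pi^2-\|Z\|_\Omega^2=\sum_t\operatorname{tr}\big[(\Pi_t-\Omega_t)(Z_t^\top Z_t-\sigma^2mI)\big]\le2s\sum_t(2\sigma\sqrt m\,\delta_t+\delta_t^2).$$
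By Cauchy–Schwarz and $n\le m$, we conclude that $\nu^2\le C\sigma^2Ts\sqrt{mn}$.

Theorem 2 now gives
$$b^2\le\frac{2(\zeta^2+\kappa\nu^2)}{\gamma^2}\le\frac{C\sigma^2}{\theta^2}\Big(\frac{md}{Ts}+n\ell^3+\Big(\frac d{Ts}+\mu\Big)\sqrt{mn}\Big).$$
Use $\sqrt{mn}\le m$ and apply Theorem 1. ∎

### B. Proof of Proposition 7

Give $W$ independent $\mathcal N(0,\omega^2)$ entries. Let $R_t=\tau B_tV_t^\top$, with independent standard Gaussian $B_t$. The column spaces are uniform, as in case (R). By (5), this prior lies in the stated class with probability at least $0.95$.

Let $\Pi_t$ project onto $\ker(V_t^\top X_t)$. Given $X_t$, the matrix $B_tV_t^\top X_t$ is a nondegenerate Gaussian on $\{M:M\Pi_t=0\}$. Consider the modified data
$$Y_t'=(WX_t+Z_t)\Pi_t+\tau B_tV_t^\top X_t .$$
Given $(W,X,Z)$, the difference $Y_t-Y_t'$ is a fixed element of that space and does not depend on $\tau$. By dominated convergence, the total variation distance between $(W,X,Y)$ and $(W,X,Y')$ tends to zero as $\tau\to\infty$. The modified data depend on $W$ only through the products $WX_t\Pi_t$.

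If $Ts<d$, then $S(\Pi)$ has a unit null vector $w$. Given $(X,Y')$, the vector $Ww$ is still $\mathcal N(0,\omega^2I)$. For large $\omega$, the error exceeds $\rho$ with probability at least $0.9$.

If $Ts\ge d$, assume $\sigma>0$ and take $\omega=\sigma$. Given $(X,Y')$, the rows of $W$ are independent Gaussians with covariance $\sigma^2(S(\Pi)+I)^{-1}$. Since $\mathbb E\operatorname{tr}S(\Pi)\le Tsd$, with probability at least $0.9$ at least half of the eigenvalues of $S(\Pi)$ are at most $20Ts$. The posterior variance is then at least $\sigma^2/(21Ts)$ in at least $md/2$ independent directions. By Anderson's inequality, the squared error is at least $c\sigma^2md/(Ts)$ with conditional probability at least $0.9$.

In both cases, for large $\tau$, the instance lies in the class and the error is large with probability above $1/2$. Some instance in the class therefore has the claimed property. ∎

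## V. Exact Recovery Algorithm

In this section $Z_t=0$. The inputs, the task sizes and the ranks are arbitrary. Let $\mathcal U_t=\operatorname{col}R_t$, and let $\mathcal C_t=\operatorname{col}X_t\cap\ker R_t$ be the space of observed inputs on which task $t$ agrees with the base.

**Definition 3.** Over subspaces $\mathcal U\subseteq\mathbb R^m$ and $\mathcal L\subseteq\mathbb R^d$, define
$$\alpha=\max_{\mathcal U\ne\{0\}}\frac{\sum_t\dim(\mathcal U\cap\mathcal U_t)}{\dim\mathcal U},\qquad
\beta=\min_{\mathcal L\ne\mathbb R^d}\frac{\sum_t[\dim(\mathcal C_t+\mathcal L)-\dim\mathcal L]}{d-\dim\mathcal L}.$$
These are the dimensional counterparts of leakage and coverage.

**Algorithm 2.** Fix $\delta\in(0,1)$ and let $q=md(m+d+T+1)$. For $p=Tq,\,Tq-1,\dots,1$:

1. Draw $q\times p$ matrices $A_t$ with independent entries, uniform on $\{1,\dots,\lceil(m+d)(Tq)^2/\delta\rceil\}$.
2. Compute a basis of the solutions $(M_t)_t$, where each $M_t$ has $q$ columns, of the linear system
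$$\sum_tX_tM_tA_t=0,\qquad\sum_tY_tM_tA_t=0. \tag{12}$$
3. If the columns of the $X_tM_t$, over all $t$ and all basis solutions, span $\mathbb R^d$, stop. Return the matrix $\widehat W$ with $\widehat WX_tM_t=Y_tM_t$ for all of them.

**Theorem 8.** *If $\alpha<\beta$, then Algorithm 2 returns $W$ with probability at least $1-\delta$. On rational data, its running time is polynomial in the input length and $\log(1/\delta)$.*

The algorithm needs neither the ranks nor $\alpha$ and $\beta$.

**Corollary 9.** *Suppose the matrices $W+R_t$ are observed. Define $\alpha'$ like $\alpha$, using row spaces. If $\alpha+\alpha'<T$, then $W$ is recoverable in randomized polynomial time. For all positive integers with $\alpha+\alpha'=T$ and all $m,d>T$, there are two instances with these values, the same data and different base weights.*

*Proof.* Here $\mathcal C_t=\ker R_t$. With $\mathcal V=\mathcal L^\perp$,
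$$\dim(\mathcal C_t+\mathcal L)-\dim\mathcal L=\dim\mathcal V-\dim(\mathcal V\cap\operatorname{row}R_t).$$
So $\beta=T-\alpha'$, and Theorem 8 gives the first claim.

For the second, take linearly independent $u,u_1,\dots,u_T$ and linearly independent $v,v_1,\dots,v_T$. Let $R_t=uv_t^\top$ for $t\le\alpha$ and $R_t=u_tv^\top$ otherwise. Both this instance and $(W+uv^\top,\,R_t-uv^\top)$ have rank-one adapters and the prescribed $\alpha,\alpha'$. They produce the same data. ∎

**Example 2.** Suppose the $\mathcal U_t$ are linearly independent and any $T-1$ of the $\mathcal C_t$ span $\mathbb R^d$. Then $\alpha\le1$, and averaging over the omitted task gives $\beta\ge T/(T-1)$. For generic rank-$r$ adapters and generic inputs with $r<n\le d$, both conditions hold when $T=\lceil d/s\rceil+1$ and $Tr\le m$. This is one task more than Proposition 7 requires.

### A. Proof of Theorem 8

**Lemma 10.** *Each statement below holds for at least one choice of real $q\times p$ matrices $A_1,\dots,A_T$.*

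1. *If $p\ge\alpha q+m$, the map $(F_t)\mapsto\sum_tF_tA_t$ is injective on tuples in which $F_t$ has $q$ columns, all in $\mathcal U_t$.*
2. *Let $A_t'$ be $A_t$ without its first row. If $p\le\beta(q-1)-d$, the map $(F_t)\mapsto\sum_tF_tA_t'$ is onto $\mathbb R^{d\times p}$ from tuples in which $F_t$ has $q-1$ columns, all in $\mathcal C_t$.*

*Proof.* We count dimensions of semialgebraic sets.

For part 1, consider the tuples for which $[F_1,\dots,F_T]$ has rank $\rho\ge1$. Their column space $\mathcal U$ ranges over a set of dimension at most $\rho(m-\rho)$. Given $\mathcal U$, the tuple lies in a linear space of dimension $q\sum_t\dim(\mathcal U\cap\mathcal U_t)\le q\alpha\rho$. So these tuples form a set of dimension less than $\rho p$. For each of them, $\sum_tF_tA_t=0$ imposes $\rho p$ independent linear conditions on $(A_t)$. The choices of $(A_t)$ for which injectivity fails thus have positive codimension.

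For part 2, surjectivity fails exactly when some nonzero $B\in\mathbb R^{d\times p}$ satisfies $P_{\mathcal C_t}BA_t'^\top=0$ for all $t$, where $P_{\mathcal C_t}$ projects onto $\mathcal C_t$. Let $B$ have rank $\rho$ and put $\mathcal L=(\operatorname{col}B)^\perp$. Then $P_{\mathcal C_t}B$ has rank $\dim(\mathcal C_t+\mathcal L)-\dim\mathcal L$. So $B$ imposes at least $(q-1)\beta\rho\ge\rho(d+p)$ independent linear conditions on $(A_t')$. Matrices of rank $\rho$ form a set of dimension $\rho(d+p-\rho)$, which is smaller. The failing choices again have positive codimension. ∎

The numbers $\alpha$ and $\beta$ are fractions with denominators at most $m$ and $d$. Hence $\beta-\alpha\ge1/(md)$. Since $\beta\le T$, our choice of $q$ ensures
$$p_0:=\lceil\alpha q+m\rceil\le\beta(q-1)-d\le Tq .$$

By Lemma 10, injectivity at each $p\ge p_0$ follows from the nonvanishing of a minor that is a nonzero polynomial in $(A_t)$ of degree at most $mTq$. Surjectivity at $p_0$ follows likewise from a minor of degree at most $dTq$. By the Schwartz–Zippel lemma, all these properties hold together with probability at least $1-\delta$. Assume that they do.

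*Any output at $p\ge p_0$ is correct.* A solution of (12) satisfies
$$\sum_t(R_tX_tM_t)A_t=\sum_tY_tM_tA_t-W\sum_tX_tM_tA_t=0 .$$
Injectivity gives $R_tX_tM_t=0$, and so $Y_tM_t=WX_tM_t$ for every $t$. If the columns of the $X_tM_t$ span $\mathbb R^d$, then $\widehat W=W$.

*The algorithm stops no later than $p_0$.* Take any $t_0$ and any $v\in\mathcal C_{t_0}$. Let the first column of $F_{t_0}$ be $v$, and let the first column of every other $F_t$ be zero. By surjectivity, the remaining columns of each $F_t$ can be chosen in $\mathcal C_t$ so that $\sum_tF_tA_t=0$.

Write $F_t=X_tM_t$. Then $Y_tM_t=WF_t$, so $(M_t)$ solves (12). The span in step 3 therefore contains every $\mathcal C_t$. These subspaces together span $\mathbb R^d$, because $\beta>0$.

Finally, the algorithm solves at most $Tq+1$ linear systems, each of polynomial size. ∎

## VI. Conclusion

In the linear model, base weights can be learned in polynomial time from $r+1$ samples per task. The required number of tasks, of order $d/(n-r)$, is optimal up to a constant factor. Without noise, recovery from arbitrary inputs is possible up to a sharp dimensional threshold.

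Several limitations remain. The last two terms of (11) do not vanish as $T$ grows, so we establish the minimax rate only where the first term dominates. For deterministic adapters, Theorem 5 requires $a\le c\theta^2(n-r)/(n\log^3N)$, and we do not know whether a constant bound suffices when $n=r+1$. We have not optimized the dependence on $\theta$, and nonlinear networks are outside our analysis.
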